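# CONVERGENCE TO EQUILIBRIUM OF A DC ALGORITHM FOR EPITAXIAL GROWTH UP TO THE STABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear DC (difference of convex functions) scheme for the epitaxial growth model without slope selection, on a periodic domain in dimension one or two. Let $A\ge0$ be the stabilization constant, $\lambda$ the time step and $\delta$ the surface diffusion coefficient. Convergence to a single equilibrium was known for $A\ge 1/8$. We prove it, with an algebraic rate, whenever $A+\sqrt{2\delta/\lambda}\ge 1/16$. The case of equality is included, although fully discrete trajectories at the stability limit can have infinite length. For the Fourier collocation scheme, the condition is also necessary for convergence on all domains and grids: when it fails, orbits of period two exist on suitable coarse grids. For the time semidiscrete scheme, it is necessary for energy decay on all domains, and for convergence on all domains if tilted substrates are allowed. Without tilt, we obtain semidiscrete orbits of period two only for $A\le1/120$, with a suitable time step and domain.

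**Key words.** Thin film epitaxy, model without slope selection, DC programming, stabilization, Łojasiewicz–Simon inequality, Fourier spectral method, period doubling.

## 1. Introduction

This paper deals with the long time behaviour of a discretization of the thin film equation

$$\frac{\partial h}{\partial t}=-\nabla\cdot\Big(\frac{\nabla h}{1+|\nabla h|^2}\Big)-\delta\Delta^2h, \tag{1}$$

where the height $h$ is periodic on $\Omega=(0,L)^d$, $d=1,2$, and $\delta>0$. The second order term models the Ehrlich–Schwoebel effect [9], and the fourth order term models surface diffusion. Equation (1) is the $L^2$ gradient flow of

$$\mathcal J(h)=\frac12\int_\Omega\Big(\delta|\Delta h|^2-\ln(1+|\nabla h|^2)\Big). \tag{2}$$

Well-posedness and scaling laws were studied by Li and Liu [13, 14]. Grasselli, Mola and Yagi [6] proved convergence to equilibrium under Neumann boundary conditions.

Chen et al. [3] introduced a first order linear scheme for (1), with a time step $\lambda$ and a stabilization constant $A$. It rests on a splitting of (2) which is convex exactly when $A\ge1/8$, as shown by Ju et al. [10]. Under this assumption, Khalfi, Pierre, Alaa and Guedda [11, Theorem 5] proved that the whole sequence of iterates converges in $H^3_{per}(\Omega)$ to a critical point. They obtained the same result for the Fourier collocation scheme. To our knowledge, this is the best convergence result available for the scheme.

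It is known that energy stability requires less than a convex splitting. Half of the curvature bound is enough, as in Shen and Yang [21], and interpolation gives a further gain which depends on the time step, as in [15, 16]. When these estimates hold with a strict margin, the energy drop controls the square of the increment. The Łojasiewicz method [1, 2, 19] then shows that trajectories have finite length. This method does not apply at the stability limit. There, MacDonald et al. [18] proved local convergence of gradient descent at the rate $n^{-1/2}$ for a class of least squares problems, under nondegeneracy assumptions. Beyond the linear stability limit, time discretizations typically acquire spurious orbits of period two [8]. For the model with slope selection, this limit was computed in [20] by linearizing about a uniform slope.

Our goal is to replace the assumption $A\ge1/8$ by

$$A+\sqrt{2\delta/\lambda}\ \ge\ \frac1{16}, \tag{3}$$

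and to examine whether (3) can be weakened. The condition holds for every $\lambda$ if $A\ge1/16$. For $0\le A<1/16$ it reads $\lambda\le512\,\delta/(1-16A)^2$.

Under (3), we prove that every trajectory converges in all Sobolev norms at an algebraic rate (Theorem 5). If (3) is strict, convergence can be obtained by combining the known ideas above. The new point is the case of equality, where the energy drop only controls the fourth power of the increment. We build a modified energy which shows that the two-step increments $h_{n+2}-h_n$ are summable. No assumption on the equilibria is needed.

We then prove that the fully discrete scheme converges for all domains, grids and initial data *if and only if* (3) holds (Theorem 7). The counterexamples use a profile with four grid points per wavelength. For the time semidiscrete scheme, our converse is partial (Theorem 9). Condition (3) is necessary for energy decay on all domains, and for convergence on all domains if the substrate may be tilted. Without tilt, we disprove unconditional convergence for $A\le 1/120$, and we leave the range $1/120<A<1/16$ open.

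In Section 2 we rewrite the scheme by means of a different DC decomposition. Convergence is proved in Section 3. Section 4 treats the fully discrete scheme, and Section 5 contains the semidiscrete counterexamples. A short conclusion ends the paper.

## 2. Formulation as an over-relaxed DC algorithm

Let $\mathcal H$ be the space of functions in $H^2_{per}(\Omega)$ with zero mean, and set

$$f(p)=\tfrac12\ln(1+|p|^2),\qquad F(p)=\nabla f(p)=\frac p{1+|p|^2}.$$

We allow a constant tilt $m\in\mathbb R^d$, so that the height of the film is $m\cdot x+h$ and

$$\mathcal J(h)=\int_\Omega\Big(\frac\delta2|\Delta h|^2-f(m+\nabla h)\Big).$$

The setting of [11] is $m=0$. Given $A\ge0$, $\lambda>0$ and $h_0\in\mathcal H$, the algorithm is

$$\frac{h_{n+1}}\lambda-A\Delta h_{n+1}+\delta\Delta^2h_{n+1}=\frac{h_n}\lambda-A\Delta h_n-\nabla\cdot F(m+\nabla h_n). \tag{4}$$

We equip $\mathcal H$ with the inner product

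$$(u,v)=\int_\Omega\Big(\frac{uv}\lambda+A\nabla u\cdot\nabla v+\delta\Delta u\,\Delta v\Big).$$

Its norm $\|\cdot\|$ is equivalent to the $H^2$ norm. Gradients and Hessians of functionals are taken with respect to this inner product and are denoted by primes. With $\Psi(h)=\|h\|^2-\mathcal J(h)$, the scheme (4) takes the two equivalent forms

$$h_{n+1}=T(h_n):=h_n-\mathcal J'(h_n),\qquad h_n+h_{n+1}=\Psi'(h_n). \tag{5}$$

We shall see that $\Psi$ is convex under (3). The usual DC step for the decomposition $\mathcal J=\|\cdot\|^2-\Psi$ leads to $\Psi'(h_n)/2$, so (4) is this step over-relaxed by the factor two.

All derivatives of $f$ of order at least one are bounded, and $H^2_{per}\subset W^{1,q}$ for every $q<\infty$. Hence $\mathcal J$ and $\Psi$ are smooth, and their derivatives of orders two, three and four are bounded on $\mathcal H$. Define

$$B(h,w)=\Psi(h+w)-\Psi(h)-(\Psi'(h),w).$$

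Since $w_n:=h_{n+1}-h_n=-\mathcal J'(h_n)$, we have

$$\mathcal J(h_n+tw_n)=\mathcal J(h_n)-t(1-t)\|w_n\|^2-B(h_n,tw_n),\qquad t\in\mathbb R. \tag{6}$$

On a given domain, we only need the condition

$$A+\frac{\delta|k|^2}2+\frac1{\lambda|k|^2}\ge\frac1{16}\qquad\text{for all }k\in\frac{2\pi}L\mathbb Z^d\setminus\{0\}. \tag{7}$$

As a function of $|k|>0$, the left-hand side has minimum $A+\sqrt{2\delta/\lambda}$, attained at $k_c=(2/(\lambda\delta))^{1/4}$. Thus (3) holds if and only if (7) holds for every $L$.

## 3. Convergence to equilibrium for the time semidiscrete scheme

Throughout this section we assume (7). The letters $c$ and $C$ denote positive constants independent of $n$. We first show that $\Psi$ is convex, with a modulus of order four.

**Proposition 1.** *For all $h,w\in\mathcal H$,*

$$B(h,w)\ge c\min\{\|w\|^2,\|w\|^4\}. \tag{8}$$

*Proof.* Let $g(p)=f(p)+|p|^2/16$ and $b(p,\xi)=g(p+\xi)-g(p)-\nabla g(p)\cdot\xi$. Then

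$$B(h,w)=S(w)+\int_\Omega b(m+\nabla h,\nabla w),\qquad S(w)=\int_\Omega\Big(\frac{w^2}\lambda+A|\nabla w|^2+\frac\delta2|\Delta w|^2-\frac{|\nabla w|^2}{16}\Big).$$

By (7) and Parseval's identity, $S\ge0$.

Let $e$ be a unit vector, $t=p\cdot e$ and $r^2=|p|^2-t^2$. A direct computation gives

$$8\,D^2g(p)e\cdot e=\frac{(t^2-3)^2+r^2(2t^2+r^2+10)}{(t^2+1)^2+r^2(2t^2+r^2+2)}\ge\min\Big\{1,\Big(\frac{t^2-3}{t^2+1}\Big)^2\Big\}\ge c\min\{1,(|t|-\sqrt3)^2\}.$$

For $\xi=|\xi|e\neq0$, we have $b(p,\xi)=|\xi|^2\int_0^1(1-s)D^2g(p+s\xi)e\cdot e\,ds$. The set of $s\in[0,3/4]$ for which $t+s|\xi|$ is at distance at least $|\xi|/8$ from $\pm\sqrt3$ has measure at least $1/4$. Therefore $b(p,\xi)\ge c\min\{|\xi|^2,|\xi|^4\}$.

Write $B=B(h,w)$. We obtain $S(w)\le B$ and, by Hölder's inequality, $\|\nabla w\|_{L^1}\le C(B^{1/2}+B^{1/4})$. Interpolation between $L^1$ and $L^4$ yields

$$\tfrac12\|w\|^2\le S(w)+\tfrac1{16}\|\nabla w\|_{L^2}^2\le S(w)+C\|\nabla w\|_{L^1}^{2/3}\|w\|^{4/3}.$$

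By Young's inequality, $\|w\|^2\le C(B+B^{1/2})$, and (8) follows. $\square$

**Proposition 2.** *The sequence $\mathcal J(h_n)$ is nonincreasing and tends to some $\alpha\in\mathbb R$, and $\|w_n\|\to0$. For every $s$, the sequence $(h_n)$ is bounded in $H^s_{per}(\Omega)$ from some index on. Its set $\omega$ of accumulation points in $\mathcal H$ is nonempty and compact, and consists of critical points with energy $\alpha$.*

*Proof.* By (6),

$$D_n:=B(h_n,w_n)=\mathcal J(h_n)-\mathcal J(h_{n+1})\ge0.$$

Since $f(p)\le|p|$, the energy is coercive and bounded from below. Hence $(h_n)$ is bounded in $\mathcal H$ and $D_n\to0$. By (8), $\mathcal J'(h_n)=-w_n\to0$.

As $DF$ is bounded, the right-hand side of (4) is bounded in $L^2$, so $(h_{n+1})$ is bounded in $H^4$. If $(h_n)$ is bounded in $H^s$ for an integer $s\ge4$, then $F(m+\nabla h_n)$ is bounded in $H^{s-1}$, and $(h_{n+1})$ is bounded in $H^{s+2}$. The assertions on $\omega$ follow by compact embedding and continuity. $\square$

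We need the Łojasiewicz–Simon inequality in the norm of $\mathcal H$, rather than in the form used in [11]. It follows from a standard finite dimensional reduction (see [7]) and from Łojasiewicz's theorem [17]: if $j$ is real analytic near $y^*\in\mathbb R^q$, then $|j(y)-j(y^*)|^{1-\theta}\le C|\nabla j(y)|$ near $y^*$ for all sufficiently small $\theta>0$.

**Lemma 3.** *For every critical point $h^*$ of $\mathcal J$, there exist $\theta\in(0,1/4]$ and $C>0$ such that, for $h$ in a neighbourhood of $h^*$ in $\mathcal H$,*

$$|\mathcal J(h)-\mathcal J(h^*)|^{1-\theta}\le C\|\mathcal J'(h)\|. \tag{9}$$

*Proof.* Split $\mathcal H=Y\oplus Z$ orthogonally, where $Y$ is spanned by the finitely many Fourier modes with $\delta|k|^2<2$. Since $D^2f\le I$, we have $(\mathcal J''(h)z,z)\ge\frac\delta2\|\Delta z\|_{L^2}^2\ge c\|z\|^2$ for $z\in Z$. So for each $y\in Y$, the function $\mathcal J(y+\cdot)$ has a unique critical point $\zeta(y)$ in $Z$. It belongs to $H^4_{per}$ and solves

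$$z+(\delta\Delta^2)^{-1}\Pi_Z\nabla\cdot F(m+\nabla y+\nabla z)=0.$$

Because $H^2_{per}$ is a Banach algebra, the left-hand side is real analytic from $Y\times(Z\cap H^3_{per})$ into $Z\cap H^3_{per}$. Its derivative in $z$ is an injective compact perturbation of the identity. By the implicit function theorem, $\zeta$ is analytic with values in $H^3_{per}$. The function $j(y)=\mathcal J(y+\zeta(y))$ has the analytic gradient $\Pi_Y\mathcal J'(y+\zeta(y))$, so it is analytic.

For $h=y+z$, strong convexity gives $\|z-\zeta(y)\|\le C\|\mathcal J'(h)\|$. Since $\mathcal J'$ is Lipschitz continuous, it follows that

$$|\mathcal J(h)-j(y)|\le C\|\mathcal J'(h)\|^2,\qquad\|j'(y)\|\le C\|\mathcal J'(h)\|.$$

Łojasiewicz's theorem for $j$ now gives (9). $\square$

The next lemma is Glaeser's inequality for nonnegative functions [5], applied to $B$.

**Lemma 4.** *Let $R(h,w)=\Psi'(h+w)-\Psi'(h)-\Psi''(h)w$. For all $h,w\in\mathcal H$,*

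$$\|R(h,w)\|\le C\|w\|\,B(h,w)^{1/2}. \tag{10}$$

*Proof.* Fix $w\ne0$. The nonnegative function $B(\cdot,w)$ has gradient $R=R(h,w)$ at $h$. Its Hessian $\Psi''(h+w)-\Psi''(h)-\Psi'''(h)w$ has norm at most $M:=C\|w\|^2$, uniformly in $h$. Hence $0\le B(h-R/M,w)\le B(h,w)-\|R\|^2/(2M)$. $\square$

We can now state and prove the main convergence result.

**Theorem 5.** *Let $d\in\{1,2\}$, $m\in\mathbb R^d$, $A\ge0$ and $\lambda,\delta>0$. Assume (3), or more generally (7). For every $h_0\in\mathcal H$, the whole sequence defined by (4) converges to a smooth critical point $h_\infty$ of $\mathcal J$. If (9) holds at $h_\infty$ with exponent $\theta\in(0,1/4]$ and $\gamma=\theta/(1-2\theta)$, then*

$$\|h_n-h_\infty\|_{H^2}=O(n^{-\gamma}),\qquad\|h_n-h_\infty\|_{H^s}=O(n^{-\gamma/2})\quad\text{for every }s.$$

*Proof.* All estimates below are for $n$ large. By (5),

$$z_n:=h_{n+2}-h_n=w_n+w_{n+1}=\Psi'(h_{n+1})-\Psi'(h_n).$$

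In particular $(z_n,w_n)=D_n+B(h_{n+1},-w_n)\ge D_n$. With (8), this gives $\|w_n\|^3\le C\|z_n\|$, and so

$$c\|w_n\|^4\le D_n\le(z_n,w_n)\le C\|z_n\|^{4/3}. \tag{11}$$

We shall also use the identity

$$\|w_n\|^2-\|w_{n+1}\|^2=2(z_n,w_n)-\|z_n\|^2. \tag{12}$$

*Step 1: a modified energy.* Consider the error of the trapezoidal rule,

$$\beta(u,v)=\Psi(v)-\Psi(u)-\tfrac12\big(\Psi'(u)+\Psi'(v),v-u\big)=-\beta(v,u).$$

Set

$$\beta_n=\beta(h_n,h_{n+1})=D_n-\tfrac12(z_n,w_n),\qquad E_n=\mathcal J(h_n)-\tfrac14\|w_n\|^2-\tfrac12\beta_n.$$

From (12) we get

$$E_n-E_{n+1}=\tfrac14\|z_n\|^2+\tfrac12(\beta_n+\beta_{n+1}). \tag{13}$$

By antisymmetry, $\beta_n+\beta_{n+1}=\beta(h_n,h_{n+1})-\beta(h_n+z_n,h_{n+1})$. The gradient of $\beta(\cdot,v)$ at $u$ is $\frac12R(u,v-u)$, and its Hessian is $-\frac12\Psi'''(u)(v-u)$. Taylor's formula and (10) therefore give

$$|\beta_n+\beta_{n+1}|\le C\|w_n\|D_n^{1/2}\|z_n\|+C\big(\|w_n\|+\|w_{n+1}\|\big)\|z_n\|^2.$$

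Since $w_n\to0$, (13) and Young's inequality provide a constant $K>0$ such that

$$E_n-E_{n+1}\ge\tfrac18\|z_n\|^2-K\|w_n\|^2D_n.$$

To compensate for the last term, multiply (12) by $\|w_n\|^2+\|w_{n+1}\|^2$ and use (11):

$$\|w_n\|^4-\|w_{n+1}\|^4\ge2\|w_n\|^2D_n-o(1)\|z_n\|^2.$$

Consequently, $\Lambda_n:=E_n+K\|w_n\|^4-\alpha$ satisfies

$$\Lambda_n-\Lambda_{n+1}\ge\tfrac1{16}\|z_n\|^2. \tag{14}$$

As $\Lambda_n\to0$, we have $\Lambda_n\ge0$.

*Step 2: the Łojasiewicz–Simon inequality at the midpoints.* Let $\bar h_n=h_n+w_n/2$. By convexity, $0\le B(h_n,w_n/2)\le D_n$. Since $2\bar h_n=\Psi'(h_n)$,

$$\mathcal J'(\bar h_n)=\Psi'(h_n)-\Psi'(\bar h_n)=-\tfrac12z_n+\tfrac12R(h_n,w_n)-R(h_n,w_n/2).$$

By (10) and (11), it follows that $\|\mathcal J'(\bar h_n)\|\le C\|z_n\|$. Moreover, (6) with $t=1/2$ and (11) give

$$|\Lambda_n-(\mathcal J(\bar h_n)-\alpha)|=\big|B(h_n,w_n/2)-\tfrac12\beta_n+K\|w_n\|^4\big|\le C\|z_n\|^{4/3}.$$

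Cover $\omega$ by finitely many open neighbourhoods given by Lemma 3, and let $\theta$ be the smallest of their exponents. For $n$ large, $\bar h_n$ lies in their union. Since $\frac43(1-\theta)\ge1$, we obtain

$$\Lambda_n^{1-\theta}\le C\|z_n\|. \tag{15}$$

*Step 3: summation.* If $\Lambda_n$ vanishes for some large $n$, then $z_j=0$ for $j\geq n$ by (14), and the sequence is eventually constant by (11). Otherwise, (14) and (15) yield

$$\Lambda_n^\theta-\Lambda_{n+1}^\theta\ge\theta\Lambda_n^{\theta-1}(\Lambda_n-\Lambda_{n+1})\ge c\|z_n\|.$$

Thus $\sum\|z_n\|<\infty$ and $(h_{2n})$ converges. Since $w_n\to0$, the whole sequence converges to some $h_\infty$, and

$$\|h_n-h_\infty\|\le\sum_{j\ge n}\|z_j\|\le C\Lambda_n^\theta.$$

Now $\omega=\{h_\infty\}$, so $\theta$ may be taken as in the statement. Using (14) and (15) again,

$$\Lambda_{n+1}^{2\theta-1}-\Lambda_n^{2\theta-1}\ge(1-2\theta)\Lambda_n^{2\theta-2}(\Lambda_n-\Lambda_{n+1})\ge c.$$

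Hence $\Lambda_n=O(n^{-1/(1-2\theta)})$, which gives the rate in $H^2$. For $s>2$, interpolate between $H^2$ and $H^{2s-2}$ and use Proposition 2. $\square$

## 4. The sharp condition for the fully discrete scheme

We take $m=0$ and use a uniform grid with $N$ points in each direction. The discrete $L^2$ product is denoted by $\langle\cdot,\cdot\rangle$. The operators $\Delta_N$ and $\nabla_N$ are the discrete Fourier multipliers $-|k|^2$ and $ik$, where $k\in\frac{2\pi}L\mathbb Z^d$ and $-\pi N/L<k_j\le\pi N/L$. When $N$ is even, the Nyquist value $k_j=\pi N/L$ is replaced by $0$ in $\nabla_N$, so that real functions have real derivatives. The scheme of [3, 11] reads

$$\frac{h^{n+1}}\lambda-A\Delta_Nh^{n+1}+\delta\Delta_N^2h^{n+1}=\frac{h^n}\lambda-A\Delta_Nh^n-\nabla_N\cdot F(\nabla_Nh^n). \tag{16}$$

On grid functions with zero mean, it has the form (5) with

$$\mathcal J_N(h)=\tfrac\delta2\langle\Delta_Nh,\Delta_Nh\rangle-\langle f(\nabla_Nh),1\rangle,\qquad(u,v)=\langle(\lambda^{-1}-A\Delta_N+\delta\Delta_N^2)u,v\rangle,$$

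and $\Psi_N=\|\cdot\|^2-\mathcal J_N$.

A *2-cycle* is a pair of distinct points exchanged by $T$. The corresponding sequence does not converge. To produce 2-cycles, we use the following special case of the bifurcation theorem of Fitzpatrick, Pejsachowicz and Recht [4].

*Let $X$ be a separable real Hilbert space, and let $(t,v)\mapsto W_t(v)$ be $C^2$ near $[a,b]\times\{0\}$, with $W_t'(0)=0$. Assume that each $W_t''(0)$ is a compact perturbation of a positive isomorphism. If $W_a''(0)$ and $W_b''(0)$ are invertible and have different Morse indices, then there are pairs $(t,v)$, with $t\in(a,b)$ and $v\ne0$ arbitrarily small, such that $W_t'(v)=0$.*

**Lemma 6.** *Let the inner product of $X$, a smooth functional $\mathcal J$ on $X$ and a critical point $h^*$ depend smoothly on $t\in[a,b]$. Assume that $\mathcal J''(h^*)$ is an invertible compact perturbation of the identity for every $t$. Assume also that $\Psi''(h^*)=2I-\mathcal J''(h^*)$ is positive definite for $t=a$, and is invertible with a negative eigenvalue for $t=b$. Then $T=I-\mathcal J'$ has a 2-cycle for some $t\in(a,b)$.*

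*Proof.* By the implicit function theorem, for small $v$ the equation $\mathcal J'(\sigma+v)+\mathcal J'(\sigma-v)=0$ has a unique solution $\sigma=\sigma_t(v)$ near $h^*$. It is smooth in $(t,v)$ and even in $v$. The function

$$W_t(v)=2\|v\|^2-\mathcal J(\sigma_t(v)+v)-\mathcal J(\sigma_t(v)-v)$$

has gradient $4v-2\mathcal J'(\sigma_t(v)+v)$, and $W_t''(0)=2\Psi''(h^*)$. The theorem above gives $t$ and $v\ne0$ such that $\mathcal J'(\sigma\pm v)=\pm2v$. This means that $T(\sigma\pm v)=\sigma\mp v$. $\square$

**Theorem 7.** *Let $d\in\{1,2\}$, $A\ge0$ and $\lambda,\delta>0$. The scheme (16) converges for all $L$, $N$ and $h^0$ if and only if (3) holds. More precisely:*

*(i) Under (7), every sequence (16) converges to a critical point of $\mathcal J_N$, at the rate $O(n^{-\gamma})$ of Theorem 5.*

*(ii) If (3) fails, then for every sufficiently large $N$ divisible by $4$, there exists $L$ with $\pi\sqrt{\delta/2}<L/N<\pi\sqrt\delta$ for which (16) has a 2-cycle.*

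*Proof.* (i) The mean is conserved, and we may take it to be zero. In Proposition 1, replace integrals by grid sums and $A\int|\nabla w|^2$ by $A\langle-\Delta_Nw,w\rangle$. The symbol of $\nabla_N$ has modulus at most $|k|$, so $S\ge0$ still holds, and the rest of that proof is unchanged. Bounded sequences are now precompact, and Lemma 3 is Łojasiewicz's theorem for the analytic function $\mathcal J_N$. The proofs of Lemma 4 and Theorem 5 then apply as written.

(ii) Functions of one variable are preserved by the two dimensional scheme, so we may take $d=1$. For $\mu\in[1,\sqrt3]$, set

$$\kappa=\frac1{\sqrt{\delta(1+\mu^2)}},\qquad L=\frac{\pi N}{2\kappa},\qquad h^*_j=\frac{\sqrt2\,\mu}\kappa\sin\Big(\frac{\pi j}2+\frac\pi4\Big). \tag{17}$$

This is a Fourier mode with wave number $\kappa$. Its slope has constant modulus on the grid:

$$(\nabla_Nh^*)_j=\sqrt2\,\mu\cos\Big(\frac{\pi j}2+\frac\pi4\Big)=\pm\mu.$$

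Hence $F(\nabla_Nh^*)=\delta\kappa^2\nabla_Nh^*$, and $h^*$ is a critical point of $\mathcal J_N$.

Let $\nu=-f''(\pm\mu)=(\mu^2-1)/(1+\mu^2)^2\geq0$. The form

$$(\mathcal J_N''(h^*)w,w)=\delta\langle\Delta_Nw,\Delta_Nw\rangle+\nu\langle\nabla_Nw,\nabla_Nw\rangle$$

is positive definite. The form $(\Psi_N''(h^*)w,w)$ is diagonal in the Fourier basis and positive on the Nyquist mode. On the other modes its symbol is

$$2k^2\Big(A+\frac{\delta k^2}2+\frac1{\lambda k^2}-\frac\nu2\Big),\qquad\delta k^2=\frac{16\,l^2}{N^2(1+\mu^2)},\quad0<|l|<\frac N2. \tag{18}$$

For $\mu=1$, we have $\nu=0$ and all these numbers are positive. For $\mu=\sqrt3$, we have $\nu=1/8$, and the values $\delta k^2=(2l/N)^2$ become dense in $(0,1)$ as $N\to\infty$. Since (3) fails, $\delta k_c^2=\sqrt{2\delta/\lambda}<1/16$, and (18) is negative for $k$ near $k_c$. So one of the numbers (18) is negative when $N$ is large.

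Each of them is a nonzero rational function of $\mu$. We can therefore choose $b\le\sqrt3$ close to $\sqrt3$ such that, at $\mu=b$, none of them vanishes and one is negative. Lemma 6 with $t=\mu\in[1,b]$ concludes the proof. $\square$

The same example shows that the finite length argument of [11] cannot reach the stability limit, and that beyond this limit the failure of convergence is not confined to exceptional data.

**Proposition 8.** *Let $d=1$, $0\le A<1/16$ and $L=\pi N\sqrt\delta$, where $N$ is large and divisible by $4$. Let $\lambda_N$ be the largest $\lambda$ satisfying (7), so that $\lambda_N\to512\,\delta/(1-16A)^2$ as $N\to\infty$.*

*(i) For $\lambda=\lambda_N$, some sequence (16) converges exactly at the rate $n^{-1/2}$ and satisfies $\sum\|h^{n+1}-h^n\|^2=\infty$.*

*(ii) For $\lambda>\lambda_N$ close enough to $\lambda_N$, the sequence (16) fails to converge for a set of initial data of positive Lebesgue measure.*

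*Proof.* Take $h^*$ from (17) with $\mu=\sqrt3$, and let $M=T'(h^*)=\Psi_N''(h^*)-I$. Equality in (7) can only occur for $\delta k^2<1/8$, and such wave numbers appear in (18). Thus for $\lambda=\lambda_N$ the self-adjoint operator $M$ has its spectrum in $[-1,1)$, and $-1$ is an eigenvalue. For $\lambda>\lambda_N$, it has an eigenvalue below $-1$.

The point $h^*$ is a nondegenerate local minimizer. For small $\eta>0$, the component $U$ of $\{\mathcal J_N<\mathcal J_N(h^*)+\eta\}$ containing $h^*$ is therefore small, and $\overline U$ contains no other critical point. For $\lambda=\lambda_N$, the map $T$ strictly decreases the energy at noncritical points, by (8). As $T(\overline U)$ is connected and contains $h^*$, we get $T(\overline U)\subset U$.

(i) Let $\Pi$ be the orthogonal projection onto $\ker(M+I)$, and let $\rho<1$ be the norm of $M$ on the complement. Write $y_n=h^n-h^*$ and $a_n=\|\Pi y_n\|$. Choose $h^0\in U$ with $y_0=\Pi y_0\neq0$. Since $f'''(\pm\sqrt3)=0$, we have $y_{n+1}=My_n+O(\|y_n\|^3)$. If $\|(I-\Pi)y_n\|\le a_n$ and $U$ is small enough, then

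$$\Pi y_{n+1}=-\Pi y_n+O(a_n^3),\qquad\|(I-\Pi)y_{n+1}\|\le\rho a_n+Ca_n^3\le a_{n+1}.$$

By induction these relations hold for all $n$. They give $a_{n+1}^{-2}\le a_n^{-2}+C$ and $\|h^{n+1}-h^n\|\ge a_n\ge c(n+1)^{-1/2}$. Conversely, (9) holds with $\theta=1/4$ at the nondegenerate point $h^*$, so $\|y_n\|=O(n^{-1/2})$ by Theorem 7.

(ii) By compactness, $T(\overline U)\subset U$ remains true for $\lambda$ near $\lambda_N$. A convergent sequence starting in $U$ must then tend to $h^*$. We show that this only happens on a null set, by the argument used for saddle points in [12].

The determinant of $M$ is rational in $\lambda$ and tends to $1$ as $\lambda\to0$. So $M$ is invertible for $\lambda>\lambda_N$ close to $\lambda_N$, and it has an eigenvalue of modulus greater than one. By the center-stable manifold theorem [22, Theorem III.7], the points whose forward orbit stays sufficiently close to $h^*$ lie in a $C^1$ submanifold $\Sigma$ of positive codimension. The map $T$ is analytic and $T'(0)$ has a positive symbol. Hence $\det T'\ne0$ almost everywhere, and preimages of null sets are null. In particular, $\bigcup_nT^{-n}(\Sigma)$ is a null set. $\square$

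## 5. Counterexamples for the time semidiscrete scheme

A smooth periodic function cannot have a slope of constant nonzero modulus, so (17) has no exact continuous analogue. We use three substitutes: a long plateau, a tilted plane, and a nonlinear steady state.

**Theorem 9.** *Let $d\in\{1,2\}$, $\delta>0$ and $A\geq0$.*

*(i) If $m=0$ and (3) fails, then for every large $L$ there exists $h_0\in\mathcal H$ with $\mathcal J(h_1)>\mathcal J(h_0)$.*

*(ii) If $m=\sqrt3\,e_1$ and (3) fails, then (4) has a 2-cycle for some $L$.*

*(iii) If $m=0$ and $A\le1/120$, then (4) has a 2-cycle for some $L$ and $\lambda$.*

*Proof.* Again it suffices to treat $d=1$. Note that $\mathcal J''(h)$ is always a compact perturbation of the identity.

(i) Since (3) fails,

$$a:=\frac{\delta k_c^4+k_c^2/8}{\lambda^{-1}+Ak_c^2+\delta k_c^4}>2.$$

Choose smooth $1$-periodic functions $G$ and $\chi\not\equiv0$, such that $G$ has zero mean and $G'=\sqrt3$ on the support of $\chi$. Set

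$$g_L(x)=LG(x/L),\qquad e_L(x)=L^{-1/2}\frac d{dx}\big(\chi(x/L)\sin k_cx\big)\quad(0\le x\le L),$$

where we also require $\chi$ to vanish near $0$, so that $e_L$ is smooth and periodic. As $L\to\infty$, $\|e_L\|$ has a positive limit. The functions

$$\delta g_L''''+(F(g_L'))'\qquad\text{and}\qquad\big[\delta\partial_x^4-\tfrac18\partial_x^2-a(\lambda^{-1}-A\partial_x^2+\delta\partial_x^4)\big]e_L$$

have $L^2$ norms $O(L^{-1/2})$ and $O(L^{-1})$, respectively. Since $\|v\|_{L^2}\le\sqrt\lambda\|v\|$, it follows that $\|\mathcal J'(g_L)\|\to0$ and $\|\mathcal J''(g_L)e_L-ae_L\|\to0$.

For periodic $v$, we have $\|v'\|_{L^2}^2\le\|v\|_{L^2}\|v''\|_{L^2}$ and $\|v'\|_{L^\infty}^2\le2\|v'\|_{L^2}\|v''\|_{L^2}$. So $\mathcal J''$ and $\mathcal J'''$ are bounded uniformly in $L$. For $h_0=g_L+\varepsilon e_L$, we find $w_0=-a\varepsilon e_L+O(\varepsilon^2)+o(1)$, and

$$\mathcal J(h_0)-\mathcal J(h_1)=B(h_0,w_0)=\tfrac12(2-a)a^2\varepsilon^2\|e_L\|^2+O(\varepsilon^3)+o(1).$$

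This is negative if we first fix $\varepsilon$ small and then take $L$ large.

(ii) The point $h^*=0$ is critical, and $(\mathcal J''(0)w,w)=\int(\delta w''^2+w'^2/8)$ is positive definite. The form of $\Psi''(0)$ has the symbol in (18), with $\nu=1/8$ and $k\in\frac{2\pi}L\mathbb Z\setminus\{0\}$. It is positive definite for small $L$, has a negative direction for $L$ near $2\pi/k_c$, and is degenerate only for a discrete set of values of $L$. After rescaling $\Omega$ to $(0,1)$, Lemma 6 applies with $t=L$.

(iii) Dividing $x$ and $h$ by $\sqrt\delta$, and $\lambda$ by $\delta$, we may assume $\delta=1$. Let $u$ solve

$$u''+F(u)=0,\qquad u(0)=0,\qquad u'(0)=\sqrt{2+\ln3}.$$

This solution is odd and periodic. Denote its period by $4\ell$. Then $u>0$ on $(0,\ell]$, $u(2\ell-x)=u(x)$ and $u(x+2\ell)=-u(x)$. With $\tau=3/(1+u^2)$, the first integral reads $u'^2=2+\ln\tau$, so that $e^{-2}\le\tau\le3$.

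Let $L=4q\ell$ with an integer $q\ge2$, and let $h^*$ be the primitive of $u$ with zero mean. It is an even critical point of $\mathcal J$. We work in the subspace $X$ of even functions in $\mathcal H$, which is invariant under $T$.

*Step 1: $\mathcal J''(h^*)$ is invertible on $X$.* If $w\in X$ is in the kernel, then $v=w'$ is odd and $v''+F'(u)v$ is constant, hence zero. Suppose that $v\not\equiv0$, and normalize $v'(0)=1$. We have

$$(uv'-u'v)'=\frac{2u^3}{(1+u^2)^2}\,v.$$

So $v/u$ increases on $(0,\ell]$ as long as $v>0$. It follows that $v>0$ on $(0,\ell]$ and $v'(\ell)>0$.

Put $b=v'(\ell)/u''(\ell)\ne0$. The function $v-bu'$ solves the same linear equation as $v$ and has zero derivative at $\ell$, so it is even about $\ell$. As $u'$ is odd about $\ell$, this gives $v(2\ell-x)=v(x)-2bu'(x)$. Replacing $x$ by $-x$, we get $v(x+2\ell)=-v(x)-2bu'(x)$, and then $v(x+4\ell)=v(x)+4bu'(x)$. Thus $v$ is not periodic, a contradiction.

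*Step 2: a test function.* Let $\varphi=(1+u^2)^{1/4}$, so that $\varphi'=\frac12F(u)u'\varphi$. Differentiation gives

$$\frac{\varphi''}\varphi-F'(u)=\Big(\frac{u'^2}2-1\Big)\Big(F'(u)+\frac{F(u)^2}2\Big)=\frac{P(\tau)}{12},\qquad-\frac18\Big(\frac{uu'}{(1+u^2)^{3/2}}\Big)'=\frac{Q(\tau)}{12}\varphi^2,$$

where

$$P(\tau)=\tau(\tau-1)\ln\tau,\qquad Q(\tau)=\frac{\tau^2}6\Big[(2+\ln\tau)(2-\tau)+1-\frac\tau3\Big].$$

We claim that $P+Q>1/5$ on $[e^{-2},3]$. On this interval $P\ge0$, and $Q\ge0$ for $\tau\le2$.

- On $[e^{-2},2/5]$, the function $P=(1-\tau)(-\tau\ln\tau)$ is log-concave and exceeds $0.21$ at both ends.
- On $[2/5,1]$, the bound $-\ln\tau\ge2(1-\tau)/(1+\tau)$ gives $P\ge\frac47(1-\tau)^2$. The function $(2+\ln\tau)(2-\tau)$ is log-concave and exceeds $1.7$ at both ends, so $Q\ge\tau^2/3$. The sum of these two lower bounds is at least $4/19$.
- On $[1,3/2]$, the bracket in $Q$ is at least $3/2$, so $Q\ge1/4$.
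- On $[3/2,2]$, we have $P\ge\frac34\ln\frac32>0.3$.
- On $[2,3]$, the convexity of $(\tau-1)\ln\tau$ gives $P\ge\tau\,(0.69+1.19(\tau-2))$, while $Q\ge-1.55\,\tau(\tau-2)$. Hence $P+Q\ge0.66$.

This proves the claim. Integrating over a period and using $2A\le1/60$, we obtain

$$\int_0^{4\ell}\Big(\varphi'^2+(F'(u)+2A)\varphi^2\Big)=\int_0^{4\ell}\Big(2A-\frac{P+Q}{12}\Big)\varphi^2<0. \tag{19}$$

*Step 3: bifurcation.* For $w\in X$,

$$(\Psi''(h^*)w,w)=\frac2\lambda\int_0^Lw^2+\mathcal Q(w),\qquad\mathcal Q(w)=\int_0^L\Big(w''^2+(F'(u)+2A)w'^2\Big).$$

Let $k=2\pi/L$, and define $w\in X$ by $w'=\varphi\sin kx$. The functions $\varphi$ and $F'(u)$ are $2\ell$-periodic. Since $q\ge2$, $\cos2kx$ and $\sin2kx$ are orthogonal to all $2\ell$-periodic functions. Therefore

$$\mathcal Q(w)=\frac q2\int_0^{4\ell}\Big(\varphi'^2+(F'(u)+2A+k^2)\varphi^2\Big),$$

which is negative for large $q$ by (19). Fix such a $q$. Then $\Psi''(h^*)$ has a negative eigenvalue for large $\lambda$. It is positive definite for $\lambda<512$, because $F'\ge-1/8$. It is singular only when $-2/\lambda$ is one of the finitely many negative eigenvalues of $\mathcal Q$ in $L^2$. Lemma 6 with $t=\lambda$ gives a 2-cycle. $\square$

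## 6. Summary and conclusion

Viewing the linear scheme as an over-relaxed DC algorithm, we proved convergence to a single equilibrium, with an algebraic rate, under the condition $A+\sqrt{2\delta/\lambda}\ge1/16$ in dimensions one and two. For the Fourier collocation scheme, this condition characterizes convergence on all domains and grids. In particular, $1/16$ is the smallest stabilization constant for which that scheme converges unconditionally.

For the time semidiscrete scheme, the same condition characterizes energy decay on all domains, and convergence on all domains when tilts are allowed. Without tilt, unconditional convergence holds for $A\ge1/16$ and fails for $A\le1/120$. The intermediate range is not settled here. By Theorem 9(i), a proof of convergence in that range cannot rely on the energy decreasing at every step.
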